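# Σ₂ᵖ-hardness and approximation thresholds for robust influence maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study influence maximization in the deterministic linear threshold model, when an adversary can raise node thresholds and lower arc weights within given budgets. Nannicini, Sartor, Traversi and Wolfler Calvo proved that evaluating the worst-case influence of given seeds is NP-hard. We show that the problem of choosing the seeds is $\Sigma_2^p$-complete, and we study how far it must be relaxed before this hardness disappears. Suppose that we may use $\alpha$ times more seeds, divide the budgets by $\beta$, and lose a factor $\gamma$ in the influence. Let $n$ be the number of nodes and $B$ the total budget, with the data scaled to integers. If $\alpha\beta\ge\min\{B,n/\gamma\}$, the relaxed problem can be solved in expected polynomial time with an NP oracle. It is $\Sigma_2^p$-hard if $\alpha,\beta,\gamma$ are fixed powers of $B$ with $\alpha\beta\le B^{1-\varepsilon}$. It is also $\Sigma_2^p$-hard for fixed powers of $n$ with $\alpha^2\beta\gamma\le n^{1-\varepsilon}$, or with $\beta=1$ and $\alpha\gamma\le n^{1-\varepsilon}$. For given seeds, the relaxed evaluation problem is polynomial if $\beta\gamma\ge n$, and NP-hard for fixed powers of $n$ with $\beta\gamma\le n^{1-\varepsilon}$.

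**Keywords** Influence maximization · Robust optimization · Polynomial hierarchy · Hardness of approximation

**Mathematics Subject Classification** 68Q17 · 90C17 · 90C60

## 1 Introduction

Many people adopt a product or an opinion only after enough of their contacts have done so. The linear threshold model describes this behavior on a weighted graph: a few *seeds* start out active, and any other node becomes active once the weight it receives from active nodes reaches its threshold. Influence maximization asks for $q$ seeds that activate as many nodes as possible.

Thresholds and weights are rarely known exactly. Nannicini et al. [19] therefore introduced a robust influence maximization problem (R-IMP), with budgeted uncertainty in the style of Bertsimas and Sim [3]. After the seeds are chosen, an adversary perturbs the data so as to minimize the spread. We study the complexity of solving this problem, exactly and approximately.

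**Literature review** The closest result to ours is [19, Theorem 1]: deciding whether the worst-case influence of given seeds is at most $k$ is NP-complete, even if only the thresholds or only the weights are uncertain. The same paper solves R-IMP with a formulation of exponential size. Without uncertainty, Kempe et al. [14] show that the maximum influence under fixed thresholds is NP-hard to approximate within $n^{1-\varepsilon}$, and Chen [5] proves inapproximability for the minimum number of seeds. Containing a given cascade by deleting nodes or edges is also hard, see Kuhlman et al. [15], Cordasco et al. [6] and Mehta and Reichman [17]. He and Kempe [13] study a different robust problem, based on stochastic diffusion. None of these results rules out a small mixed-integer linear program (MILP) for R-IMP.

Ruling this out calls for hardness at the second level of the polynomial hierarchy. Such results are known for the exact versions of many bilevel and robust problems, see Nabli et al. [18], Grüne and Wulf [10] and Poss et al. [21]. Umans [23] uses dispersers to show that several minimization problems are $\Sigma_2^p$-hard to approximate within polynomial factors. Dick and Umans [7] match one bound of this kind with a randomized algorithm that uses an NP oracle. Their gaps concern the size of the first player's solution. We need simultaneous gaps for both players and for the objective.

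**Contributions of this paper** We allow $\alpha$ times more seeds, budgets that are $\beta$ times smaller, and a loss of a factor $\gamma$ in the influence. We assume positive thresholds and data scaled to integers, and we denote by $n$ the number of nodes and by $B$ the total budget. For fixed rational $a,b,c\ge0$ we prove the following.

- For $(\alpha,\beta,\gamma)=(B^a,B^b,B^c)$, R-IMP is $\Sigma_2^p$-hard if $a+b<1$. If $a+b\ge1$, it is solvable in expected polynomial time with an NP oracle.
- For $(\alpha,\beta,\gamma)=(n^a,n^b,n^c)$, it is $\Sigma_2^p$-hard if $2a+b+c<1$, or if $b=0$ and $a+c<1$. The oracle algorithm applies if $a+b+c\ge1$. These bounds meet when $ab=0$, and leave a range open when $a,b>0$.
- For given seeds and $(\beta,\gamma)=(n^b,n^c)$, estimating the worst-case influence is NP-hard if $b+c<1$, and polynomial if $b+c\ge1$.

The theorem of [19] corresponds to the point $b=c=0$ of the last item. The first two items show that, unless the polynomial hierarchy collapses, polynomially many MILPs of polynomial size cannot even give a rough approximation of R-IMP. All hardness results hold on acyclic graphs with equal arc weights and a single type of uncertainty.

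Section 2 defines the problems. Section 3 proves the hardness results, Section 4 gives the algorithms, and Section 5 concludes. Appendix A lists the main notation.

## 2 Problem formulation

Let $G=(V,E)$ be a directed graph on $n$ nodes, with thresholds $t_j>0$ and weights $w_{ij}\ge0$, where $w_{ij}=0$ for $(i,j)\notin E$. For $A\subseteq V$ we write $w_j(A)=\sum_{i\in A}w_{ij}$. The uncertainty is given by rational budgets $B_N,B_A\ge0$ and rational maximum relative deviations $\Delta_N\ge0$, $\Delta_A\in[0,1]$.

In [19, Eq. (1)], a node stays inactive when the weight it receives is below its threshold by at least a given tolerance. For the tolerances proposed there, all thresholds and weights are multiples of the tolerance. We take it as our unit, so that $t$ and $w$ are integer, and we let $B=B_N+B_A$ in this unit.

**Definition 1** A set $A\subseteq V$ is *stable* if there are $\theta_j\in[0,\Delta_Nt_j]$ and $\psi_j\in[0,\Delta_Aw_j(A)]$, for $j\notin A$, such that
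$$w_j(A)-\psi_j+1\le t_j+\theta_j\quad\forall j\notin A,\qquad \sum_j\theta_j\le B_N,\qquad \sum_j\psi_j\le B_A .$$
The *robust influence* $\mathrm{RI}(S)$ of $S\subseteq V$ is the minimum size of a stable set containing $S$. We write $\mathrm{RI}_\beta(S)$ for the same quantity with both budgets divided by $\beta$.

This is [19, Eq. (1)], with $A$ the set of active nodes and $\psi_j$ the total decrease on the arcs from $A$ to $j$. Given $1\le q\le n$, R-IMP asks for $\mathrm{OPT}=\max_{|S|\le q}\mathrm{RI}(S)$. Since $\mathrm{RI}$ is monotone, requiring $|S|=q$ gives the same value.

**Definition 2** Let $\alpha,\beta,\gamma$ be positive integers. An *$(\alpha,\beta,\gamma)$-solution* is a set $S$ with $|S|\le\alpha q$ and $\mathrm{RI}_\beta(S)\ge\mathrm{OPT}/\gamma$. A *$(\beta,\gamma)$-estimate* for a given set $S$ is a number $v$ with $\mathrm{RI}(S)\le v\le\gamma\,\mathrm{RI}_\beta(S)$.

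When these factors are powers of $n$ or $B$, they are rounded up. For powers of $B$ we assume $B\ge1$.

An *oracle algorithm* is a randomized algorithm with an NP oracle that is always correct and runs in expected polynomial time. MILP feasibility is in NP, so this includes any method that solves polynomially many MILPs of polynomial size and otherwise takes polynomial time.

It is convenient to express both types of uncertainty as integer threshold increases. For $d\in\mathbb Z_+^V$, let $A(S,d)$ be the set activated by $S$ under thresholds $t+d$ and weights $w$. It is the smallest $A\supseteq S$ with $w_j(A)<t_j+d_j$ for all $j\notin A$. It grows with $S$ and shrinks as $d$ grows. Let $\mathcal D_\beta$ be the set of $d\in\mathbb Z_+^V$ for which there are $\theta,\psi\ge0$ with
$$\begin{gathered}d_j\le\theta_j+\psi_j,\qquad\theta_j\le\Delta_Nt_j,\qquad\psi_j\le\Delta_A(t_j+d_j-1)\qquad\forall j\in V,\\ \sum_j\theta_j\le B_N/\beta,\qquad\sum_j\psi_j\le B_A/\beta .\end{gathered}\tag{1}$$
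Membership in $\mathcal D_\beta$ can be tested by linear programming, and it implies $\sum_jd_j\le B/\beta$. Finally, the *excess* of $A$ is the vector with $\mathrm{ex}_j(A)=\max\{0,w_j(A)-t_j+1\}$ for $j\notin A$, and $\mathrm{ex}_j(A)=0$ for $j\in A$.

**Proposition 1** *The set $\mathcal D_\beta$ is downward closed in $\mathbb Z_+^V$. A set $A$ is stable for the budgets divided by $\beta$ if and only if $\mathrm{ex}(A)\in\mathcal D_\beta$. Moreover, $\mathrm{RI}_\beta(S)=\min_{d\in\mathcal D_\beta}|A(S,d)|$.*

*Proof* If some $d_j\ge1$ is decreased by one, replace $\psi_j$ by $\max\{0,\psi_j-1\}$. Then (1) still holds, because $\Delta_A\le1$ and $t_j\ge1$.

If $\mathrm{ex}_j(A)>0$, then $t_j+\mathrm{ex}_j(A)-1=w_j(A)$, so Definition 1 and (1) impose the same conditions at $j$. At all other nodes we can take $\theta_j=\psi_j=0$. This proves the second statement.

For the third, if $A\supseteq S$ is stable, then $A(S,\mathrm{ex}(A))\subseteq A$. Conversely, if $d\in\mathcal D_\beta$, then $\mathrm{ex}(A(S,d))\le d$, so $A(S,d)$ is stable. □

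## 3 Hardness of the robust problem

We reduce from the following $\Sigma_2^p$-complete problem, see Stockmeyer [22].

**Problem (∃∀-Satisfiability).**
**Input:** a Boolean formula $\phi(x,y)$, with $x,y\in\{0,1\}^m$.
**Output:** is there a *good* $x$, that is, one with $\phi(x,y)=1$ for all $y$?

By adding unused variables, we assume that $\phi$ has size at most $m$ and that $m$ is larger than any constant we need.

The seeds will encode $x$, and the perturbation will encode $y$. The difficulty is that a player with spare resources can encode many strings at once, and a monotone diffusion process cannot punish this. We let each player submit a list of strings, and we evaluate the quantifiers over these lists with a monotone circuit.

### 3.1 Quantifying over lists

Following Umans [23], we encode strings by neighborhoods in a bipartite graph. We use the expanders of Guruswami et al. [12, Theorem 1.3]. For every constant $\nu>0$ and all $2\le K\le N$, they give a bipartite graph with $N$ left vertices, left degree $D=O((\log N\log K)^{1+1/\nu})$ and at most $D^2K^{1+\nu}$ right vertices, in which any $K$ left vertices have at least $KD/2$ neighbors. The neighbors of a left vertex can be computed in time polynomial in $\log N$.

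**Lemma 1** *Fix $\eta\in(0,1)$ and a sufficiently large integer $\ell$, and let $L=m^\ell$. For large $m$, there are a set $U$ with $L\le|U|\le L^{1+\eta}$ and a map $C$ from the nonempty binary strings of length at most $m$ to subsets of $U$, computable in time polynomial in $m$, such that:*

*(a) $|C(u)|\le L^\eta$, and $C(u)\subseteq C(u')$ whenever $u$ is a prefix of $u'$;*

*(b) if $Z\subseteq U$ and $|Z|\le L$, then each list $\mathcal L_i(Z)=\{u\in\{0,1\}^i:C(u)\subseteq Z\}$ has at most $2L$ elements.*

*Proof* Take the expander whose left vertices are these strings, with $K=2L+1$ and $\nu=\eta/2$. Then $D=O(m^{2+4/\eta})$. Let $U$ be its right side, padded to size $L$ if necessary. Let $C(u)$ be the union of the neighborhoods of all nonempty prefixes of $u$, including $u$ itself. For large $\ell$ we have $mD\le L^\eta$ and $D^2K^{1+\nu}\le L^{1+\eta}$. Any $2L+1$ strings have more than $L$ neighbors, which gives (b). □

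Our circuits consist of AND and OR gates of arbitrary fan-in, with negations allowed only on inputs. A circuit is *positive in $\xi$* if the variables $\xi$ are never negated, and *monotone* if no variable is. Sets are given to circuits as incidence vectors. Recall that for any polynomial-time predicate, a circuit in the input variables and their negations can be built in polynomial time.

The next lemma takes a conjunction over a perfect hash family, an idea used for monotone circuits by Marx [16]; see also Guruswami et al. [11]. The hash functions are those of Fredman et al. [9]. Recovering a string through its substrings is familiar from group testing, see Ngo et al. [20].

**Lemma 2** *In the setting of Lemma 1, let $P(u,\xi)$, with $u\in\{0,1\}^m$, be a circuit that is positive in $\xi$. In time polynomial in $m$ and the size of $P$, one can build a monotone circuit with inputs $(Z,\xi)$ whose value is $\bigvee_{u\in\mathcal L_m(Z)}P(u,\xi)$ whenever $|Z|\le L$.*

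*Proof* Assume $|Z|\le L$. Read strings as integers, and let $\Pi$ consist of the first $2mL^2$ primes. For each $i$, the product of the positive pairwise differences in $\mathcal L_i(Z)$ is less than $2^{2mL^2}$. Some $p\in\Pi$ does not divide it, and the strings of $\mathcal L_i(Z)$ are distinct modulo this $p$.

The *table of level $i$* has a bit $\sigma^i_{p,r,j,e}$ for all $p\in\Pi$, $0\le r<p$, $1\le j\le i$ and $e\in\{0,1\}$. This bit is 1 if and only if some $u\in\mathcal L_i(Z)$ has $u\equiv r\pmod p$ and $u_j=e$.

Let $H(u,\xi)$, with $u\in\{0,1\}^i$, be any circuit that is positive in $\xi$. Define $H_{p,r}$ by substituting $\sigma^i_{p,r,j,1}$ for $u_j$ and $\sigma^i_{p,r,j,0}$ for $\neg u_j$, and taking the AND of the result with $\sigma^i_{p,r,1,0}\vee\sigma^i_{p,r,1,1}$. We claim that
$$\bigvee_{u\in\mathcal L_i(Z)}H(u,\xi)=\bigwedge_{p\in\Pi}\ \bigvee_{0\le r<p}H_{p,r}.\tag{2}$$
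Suppose that $u\in\mathcal L_i(Z)$ and $H(u,\xi)=1$. For every $p$ and for $r=u\bmod p$, each literal that is true under $u$ is replaced by a 1. Hence $H_{p,r}=1$. Conversely, suppose that the right-hand side is 1. Choose $p$ so that the strings of $\mathcal L_i(Z)$ are distinct modulo $p$, and choose $r$ with $H_{p,r}=1$. The added conjunct shows that some $u\in\mathcal L_i(Z)$ has residue $r$. This $u$ is unique, so $H(u,\xi)=H_{p,r}=1$. This proves (2).

The right-hand side of (2) is a monotone circuit in $\xi$ and the table of level $i$. It remains to compute the tables from $Z$ without negations. Each bit of level 1 is either 0 or a conjunction $\bigwedge_{v\in C(e)}[v\in Z]$. By Lemma 1(a), every string of $\mathcal L_{i+1}(Z)$ has the form $ue'$, with $u\in\mathcal L_i(Z)$ and $e'\in\{0,1\}$. Therefore $\sigma^{i+1}_{p,r,j,e}$ equals the left-hand side of (2) for $\xi=Z$ and
$$H(u,Z)=\bigvee_{e'\in\{0,1\}}\Big([ue'\bmod p=r]\wedge[(ue')_j=e]\wedge\bigwedge_{v\in U}\big([v\notin C(ue')]\vee[v\in Z]\big)\Big).$$
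This circuit has polynomial size and is positive in $Z$. Each table has polynomially many bits and is computed once, so each of the $m$ levels adds polynomially many gates. A last application of (2), with $i=m$ and $H=P$, completes the construction. □

### 3.2 A circuit with gaps for both players

Let $F$ be a monotone circuit with two disjoint sets of inputs $X$ and $Y$. For $Z\subseteq X$ and $T\subseteq Y$, we write $F[Z,T]$ for its value when the inputs equal to 1 are those in $Z\cup(Y\setminus T)$. Thus one player switches on $Z$, and the other switches off $T$.

**Lemma 3** *For every $\eta\in(0,1)$ there are positive integers $\ell_1,\ell_2,\ell_3$ with the following property. Let $L_1=m^{\ell_1}$, $L_2=m^{\ell_2}$ and $R=L_2^h$, where $h\ge1$ is a fixed integer. From $\phi$ one can build in polynomial time a monotone circuit $F$ with $L_1\le|X|\le L_1^{1+\eta}$, $|Y|\ge R$, and at most $hm^{\ell_3}R^{1+\eta}$ inputs and gates. From each $x$ one can compute in polynomial time a set $C_1(x)\subseteq X$ of size at most $L_1^\eta$. These satisfy:*

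*(a) if $x$ is good, then $F[C_1(x),T]=1$ whenever $|T|\le R$;*

*(b) if no $x$ is good, then for every $Z$ with $|Z|\le L_1$ there is $T$ with $|T|\le R^\eta$ and $F[Z,T]=0$.*

*Proof* We start with $h=1$. Obtain $(X,C_1)$ from Lemma 1 with parameters $\eta,\ell_1$. Obtain $(Y_1,C_2)$ with parameters $\eta/2,\ell_2$, where $\ell_2$ is so large that $L_2^{\eta/2}\ge2L_1$. Denote the two lists of strings of length $m$ by $\mathcal L^1(Z)$ and $\mathcal L^2(T)$.

Apply Lemma 2 to $\neg\phi$, with $u=y$ and with the $2m$ literals of $x$ as the variables $\xi$. Negate the resulting circuit using De Morgan's laws. For $|T|\le L_2$, the new circuit computes $\bigwedge_{y\in\mathcal L^2(T)}\phi(x,y)$. Its inputs are the literals of $x$ and the incidence vector of $Y_1\setminus T$, and it is positive in the latter. We can thus apply Lemma 2 again, with $u=x$. This gives a monotone circuit $F_1$ such that
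$$F_1[Z,T]=\bigvee_{x\in\mathcal L^1(Z)}\ \bigwedge_{y\in\mathcal L^2(T)}\phi(x,y)\qquad\text{for }|Z|\le L_1,\ |T|\le L_2.\tag{3}$$
Choose $\ell_3$ so that $F_1$ has at most $m^{\ell_3}$ inputs and gates. Property (a) follows from (3), since $x\in\mathcal L^1(C_1(x))$. For (b), choose for each $x\in\mathcal L^1(Z)$ a string $y_x$ with $\phi(x,y_x)=0$, and let $T=\bigcup_xC_2(y_x)$. Then $|T|\le2L_1L_2^{\eta/2}\le L_2^\eta$, and (3) gives $F_1[Z,T]=0$.

For $h>1$ we amplify the gap by composition, as in Alekhnovich et al. [1]. Let $F_h$ be $F_1$ with each input of $Y_1$ replaced by the output of its own copy of $F_{h-1}$. All copies share the inputs $X$. The circuit $F=F_h$ consists of at most $h|Y_1|^{h-1}\le hR^{1+\eta}$ copies of $F_1$, and it has $|Y_1|^h\ge R$ inputs outside $X$.

In case (a), the output of $F_h$ is 0 only if more than $L_2$ copies of $F_{h-1}$ have output 0. By induction, each of them contains more than $L_2^{h-1}$ elements of $T$. In case (b), it suffices to bring at most $L_2^\eta$ copies to 0, and each of them requires at most $L_2^{\eta(h-1)}$ elements. □

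### 3.3 From circuits to networks

Two obstacles remain. First, seeds can be placed on any node, including the gates. Replicating the whole construction once per seed would make the network too large, so we use a tree in which the replication grows with the height. Second, the adversary can concentrate its budget on a few copies of the circuit. Our first instance lets each copy withstand the entire budget. Our second forces the adversary to spread it evenly.

Fix a rational $\Delta\in(0,1]$, and fix which of $B_N$, $B_A$ is zero. We call an instance *restricted* if it respects this choice, $\Delta_N=\Delta_A=\Delta$, the graph is acyclic, all arcs have the same weight, and thresholds, weights and budgets are integers polynomially bounded in $n$.

**Proposition 2** *For all positive rationals $\rho,\tau,\delta$ there is a positive integer $\kappa_0$ with the following property. Fix a positive multiple $\kappa$ of $\kappa_0$, let $z=m^\kappa$, and let $n\ge2z^{\rho+\tau+\delta}$ be polynomially bounded in $m$. From $\phi$ and $n$ one can build in polynomial time two restricted instances $I_1,I_2$, with $n$ nodes and $q=z^\delta$, where $I_1$ has $B=z^\tau$. From each $x$ one can compute in polynomial time a set $S(x)$ of at most $q$ seeds. These satisfy:*

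*(a) if $x$ is good, then $\mathrm{RI}(S(x))\ge n/2$ in both instances;*

*(b) if no $x$ is good and $|S|<z^\rho$, then $\mathrm{RI}_\beta(S)\le z^{\rho+\tau+\delta}$ holds in $I_1$ for $1\le\beta\le z^{\tau-\rho-\delta}$, and in $I_2$ for $\beta=1$.*

*Proof* Choose $\eta\in(0,1)$ with $\eta(\rho+\tau)\le\delta/2$, and take $\ell_1,\ell_2,\ell_3$ from Lemma 3. Choose $\kappa_0$ so that $\kappa_0\rho/\ell_1$, $\kappa_0\tau/\ell_2$ and $\kappa_0\delta$ are integers, and $\kappa_0\delta\ge2\ell_3+2$. Then $Q:=z^\rho=L_1^g$ and $R:=z^\tau=L_2^h$ for constant positive integers $g,h$, and
$$(QR)^\eta\le z^{\delta/2},\qquad m^{\ell_3+1}\le z^{\delta/2}.\tag{4}$$
Let $F$ be the circuit of Lemma 3 for this $h$.

*Nodes.* Every arc has weight $W=\max\{B+1,\lceil1/\Delta\rceil\}$, where $B$ is specified below. There are two kinds of nodes.

- An *$r$-node* has threshold $(r-1)W+1$. Every $d\in\mathcal D_1$ has $d_j\le W-1$. Hence an $r$-node that is not a seed is active if and only if at least $r$ of its in-neighbors are active. Such nodes implement AND and OR gates that the adversary cannot alter.
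- A *fragile node* has threshold $W$. Its only in-neighbor is the *source* $s$, a 1-node without entering arcs. If $s$ is active, a fragile node $j$ that is not a seed is inactive if and only if $d_j\ge1$.

To *block* a set of fragile nodes means to take its incidence vector as $d$. If the set has size at most $B/\beta$, then $d\in\mathcal D_\beta$: since $\Delta W\ge1$, we can take $(\theta,\psi)=(d,0)$ or $(0,d)$ in (1).

A *module* is a copy of $F$ in which the inputs $Y$ are fragile nodes and the gates are $r$-nodes. The constant 1 is a 1-node fed by $s$, and the constant 0 is a 1-node without entering arcs. Each module has its own copies of the inputs $X$, called *ports*.

*The tree.* Take a complete tree of height $g$ in which the children of each internal vertex are indexed by $X$. A leaf owns a single 1-node without entering arcs, which is its output. A vertex of height $i\ge1$ owns $L_1^i$ modules, and its outputs are the outputs of these modules. In each of them, the port with a given index is the AND of all outputs of the child with that index. A vertex is *won* if all its outputs are active. The number of modules in the tree is
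$$M=\sum_{i=1}^g|X|^{g-i}L_1^i\le gQ^{1+\eta}.$$
Let $S(x)$ consist of $s$ and of the nodes owned by those leaves whose path from the root uses only indices in $C_1(x)$. Then $|S(x)|\le1+Q^\eta\le q$.

*Claim 1. Let $x$ be good, let the seeds be $S(x)$, and let $d\in\mathcal D_1$. If each module of the tree has at most $R$ inactive fragile nodes, then the root is won.*

We show by induction on the height that every vertex whose path from the root uses only indices in $C_1(x)$ is won. This holds for leaves. At an internal vertex, the ports in $C_1(x)$ are active in every module. The outputs are then active by Lemma 3(a) and monotonicity.

Call a module *clean* if it contains no seed.

*Claim 2. Suppose that no $x$ is good and $|S|<Q$. One can block at most $R^\eta$ fragile nodes in each clean module of the tree so that the root is not won.*

We may assume that $s$ is active, as this only enlarges the active set. Process the vertices by increasing height. When we reach a vertex, the set $Z$ of indices of its won children is already determined. If $|Z|\le L_1$, block in each of its clean modules the set $T$ given by Lemma 3(b). The outputs of these modules are then inactive.

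It follows that a won vertex of height $i\ge1$ either has a seed in each of its $L_1^i$ modules, or has more than $L_1$ won children. A won leaf owns a seed. By induction, the subtree of a won vertex of height $i$ contains at least $L_1^i$ seeds. Since $|S|<L_1^g$, the root is not won.

*The instances.* In $I_1$ we set $B=R$. We add *audience* nodes until there are $n$ nodes, as in Kempe et al. [14]. Each audience node is the AND of the outputs of the root.

In $I_2$ we set $B=MR$, and we add the following to the tree.

- We add $Q$ spare modules, whose ports are 1-nodes without entering arcs.
- Each of the $M+Q$ modules receives an *alarm*, which counts as part of the module. It is a $(|Y|-R+1)$-node fed by the fragile nodes of the module. Unless it is a seed, it is inactive if and only if at least $R$ of these nodes are inactive.
- We add $Q$ *judges* of three nodes each: the AND of the outputs of the root, a $(Q+1)$-node fed by all alarms, and the OR of these two. The last node is the output of the judge.
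- We add audience nodes until there are $n$ nodes. Each is the AND of the outputs of all judges.

Both instances are restricted. In both, the number $n_0$ of nodes outside the audience is $O(m^{\ell_3}(QR)^{1+\eta})$, which is $O(z^{\rho+\tau+\delta}/m)$ by (4). For large $m$ we therefore have
$$n_0+Q\le z^{\rho+\tau+\delta}\le n/2.$$
For (a), it now suffices to show that the audience is active under every $d\in\mathcal D_1$. For (b), it suffices to find $d\in\mathcal D_\beta$ under which the only active audience nodes are seeds.

*Proof of (a).* At most $B$ fragile nodes are inactive. In $I_1$, Claim 1 applies directly. In $I_2$, if more than $Q$ alarms are active, then the outputs of all judges are active. Otherwise, at least $M$ modules have at least $R$ inactive fragile nodes each. Since $B=MR$, no module has more than $R$. By Claim 1 the root is won, and again the outputs of all judges are active.

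*Proof of (b).* In $I_1$, block the nodes given by Claim 2. By (4), their number is at most
$$MR^\eta\le gQ(QR)^\eta\le z^{\rho+\delta}\le B/\beta .$$
The root is not won, so no audience node outside $S$ is active.

In $I_2$, more than $M$ modules are clean. Choose $M$ of them, including all clean modules of the tree. Block exactly $R$ fragile nodes in each, including those given by Claim 2. This costs $B$. The root is not won, since further blocking only shrinks the active set. The alarms of the chosen modules are inactive, so at most $Q$ alarms are active. Some judge contains no seed, and its output is inactive. Hence no audience node outside $S$ is active. □

### 3.4 Inapproximability

We state the main result for the following gap problem.

**Problem (Gap R-IMP with factors $\alpha,\beta,\gamma$).**
**Input:** an instance of R-IMP and an integer $k$.
**Output:** "yes" if $\mathrm{OPT}\ge k$, and "no" if $\mathrm{RI}_\beta(S)<k/\gamma$ for all $S$ with $|S|\le\alpha q$. In the remaining cases, either answer is accepted.

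**Theorem 1** *Fix rationals $a,b,c\ge0$. Gap R-IMP is $\Sigma_2^p$-hard, even on restricted instances, in each of the following cases:*

*(i) $(\alpha,\beta,\gamma)=(B^a,B^b,B^c)$ and $a+b<1$;*

*(ii) $(\alpha,\beta,\gamma)=(n^a,n^b,n^c)$ and $2a+b+c<1$;*

*(iii) $(\alpha,\beta,\gamma)=(n^a,1,n^c)$ and $a+c<1$.*

*Proof* Apply Proposition 2 with $\rho=a+2\delta$, $n=z^{\rho+\tau+2\delta+c}$, and the parameters below. Choose $\kappa$ so that all exponents involved become integers when multiplied by $\kappa$.

| Case | Instance | $\delta$ | $\tau$ |
|---|---|---|---|
| (i) | $I_1$ | $(1-a-b)/3$ | $1$ |
| (ii) | $I_1$ | $(1-2a-b-c)/7$ | $a+b+3\delta$ |
| (iii) | $I_2$ | $(1-a-c)/5$ | $\delta$ |

We have $B=z$ in case (i), and $n=z$ in cases (ii) and (iii). Thus $\alpha=z^a$ and $\gamma=z^c$ in all cases, and $\beta=z^b=z^{\tau-\rho-\delta}$ in the first two.

Let $k=\lceil n/2\rceil$. If some $x$ is good, then $\mathrm{OPT}\ge k$. If no $x$ is good and $|S|\le\alpha q=z^{a+\delta}<z^\rho$, then
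$$\gamma\,\mathrm{RI}_\beta(S)\le z^{\rho+\tau+\delta+c}=n/z^\delta<k.\qquad\square$$

**Corollary 1** *Deciding whether $\mathrm{OPT}\ge k$ is $\Sigma_2^p$-complete, even on restricted instances. In the cases of Theorem 1, no oracle algorithm computes an $(\alpha,\beta,\gamma)$-solution unless $\Sigma_2^p=\Pi_2^p$.*

*Proof* By Proposition 1, $\mathrm{OPT}\ge k$ if and only if there is $S$ with $|S|\le q$ such that $|A(S,d)|\ge k$ for all $d\in\mathcal D_1$. This gives membership in $\Sigma_2^p$. Hardness is the case $a=b=c=0$.

Given an $(\alpha,\beta,\gamma)$-solution $S$, one oracle call decides whether $\mathrm{RI}_\beta(S)\ge k/\gamma$, and this solves Gap R-IMP. An oracle algorithm would thus give $\Sigma_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}\subseteq\Pi_2^p$. □

Nannicini et al. [19, Sect. 2] suggest that a time-expanded model might offer other ways to handle the uncertainty. Unless the hierarchy collapses, no polynomial-time reformulation of this or any other kind turns R-IMP into a single MILP.

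The same construction applies when the seeds are given.

**Theorem 2** *Fix rationals $b,c\ge0$ with $b+c<1$. Computing an $(n^b,n^c)$-estimate for given seeds is NP-hard, even on restricted instances.*

*Proof* Given a formula $\chi(y)$, let $\phi(x,y)=\neg\chi(y)$. Take the instance of Theorem 1(ii) with $a=0$, and let $v$ be an estimate for $S=S(0^m)$. If $\chi$ is unsatisfiable, then $0^m$ is good and $v\ge\mathrm{RI}(S)\ge k$. Otherwise no $x$ is good, and $v\le\gamma\,\mathrm{RI}_\beta(S)<k$. □

## 4 Algorithms for the relaxed problem

The results of this section hold on arbitrary graphs, with both types of uncertainty present and with numbers encoded in binary.

### 4.1 Rounding the scenarios

If a scenario leaves few nodes active, we can afford to round it up at all of these nodes. This reduces the number of scenarios that have to be considered. We use the fact that at most $(n+1)^r$ vectors in $\mathbb Z_+^V$ have sum at most $r$.

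Let $\mathcal F$ be the set of pairs $f=(f^N,f^A)$ of vectors in $\mathbb Z_+^V$, each with sum at most $2n/(\beta\gamma)$. Then $|\mathcal F|\le(n+1)^{4n/(\beta\gamma)}$. Put $\mu_N=\gamma B_N/(2n)$ and $\mu_A=\gamma B_A/(2n)$. For $f\in\mathcal F$, let $d^f_j$ be the largest integer $e\ge0$ such that
$$e\le\min\{(f^N_j+1)\mu_N,\ \Delta_Nt_j\}+\min\{(f^A_j+1)\mu_A,\ \Delta_A(t_j+e-1)\}.\tag{5}$$
This condition amounts to two linear inequalities in $e$, and it holds for $e=0$. Hence $d^f$ can be computed in polynomial time.

**Lemma 4** *Let $\beta\ge2$. For every $d\in\mathcal D_\beta$ there is $f\in\mathcal F$ with the following property. For every $S$ with $|A(S,d)|\le n/\gamma$, the set $A(S,d^f)$ is contained in $A(S,d)$ and is stable for the full budgets.*

*Proof* Let $\theta,\psi$ satisfy (1) for $d$. Set $f^N_j=\lfloor\theta_j/\mu_N\rfloor$ and $f^A_j=\lfloor\psi_j/\mu_A\rfloor$, taking the value 0 if the corresponding budget is zero. Then $f\in\mathcal F$, and $e=d_j$ satisfies (5). Hence $d^f\ge d$, and $A':=A(S,d^f)$ is contained in $A:=A(S,d)$.

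Let $d'$ agree with $d^f$ on $A$ and with $d$ outside $A$. For $j\in A$, replace $\theta_j$ and $\psi_j$ by the two minima in (5), evaluated at $e=d^f_j$. They increase by at most $\mu_N$ and $\mu_A$, respectively. Since $|A|\le n/\gamma$, the two sums increase by at most $B_N/2$ and $B_A/2$. As $\beta\ge2$, we get $d'\in\mathcal D_1$.

For $j\in A$ we have $\mathrm{ex}_j(A')\le d^f_j$, by the definition of $A'$. For $j\notin A$ we have $w_j(A')\le w_j(A)<t_j+d_j$. Thus $\mathrm{ex}(A')\le d'$, and $A'$ is stable by Proposition 1. □

**Theorem 3** *Fix $\varepsilon>0$. If $\beta\gamma\ge\varepsilon n$, a $(\beta,\gamma)$-estimate for given seeds $S$ can be computed in deterministic polynomial time.*

*Proof* We form a polynomial number of candidate sets. The set $V$ is always a candidate. If $\beta=1$, we add all supersets of $S$ with at most $1/\varepsilon$ nodes. If $\beta\ge2$, we add the sets $A(S,d^f)$ for $f\in\mathcal F$. Let $v$ be the minimum size of a stable candidate. Then $v\ge\mathrm{RI}(S)$.

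If $\mathrm{RI}_\beta(S)>n/\gamma$, then $v\le n\le\gamma\,\mathrm{RI}_\beta(S)$. Otherwise $v\le\mathrm{RI}_\beta(S)$. This follows from $n/\gamma\le1/\varepsilon$ if $\beta=1$, and from Lemma 4 and Proposition 1 if $\beta\ge2$. □

### 4.2 Sampling the scenarios

To choose the seeds, we repeatedly sample scenarios that defeat all sets found so far, and we look for $q$ seeds that handle the whole sample. Sampling counterexamples with an NP oracle goes back to Bshouty et al. [4]; see also Fortnow et al. [8]. We use the theorem of Bellare et al. [2]: with an NP oracle, a uniformly random witness of a yes-instance of an NP relation can be generated in expected polynomial time.

**Lemma 5** *Fix a positive integer $\lambda$, and let $\alpha\le n$. Let $\Omega$ be a set of at most $(n+1)^{\lambda\alpha}$ strings of polynomial length. Suppose that membership in $\Omega$ and a relation "$S$ covers $\omega$" are decidable in polynomial time. There is an oracle algorithm that either finds at most $\alpha$ sets of size at most $q$ that together cover $\Omega$, or correctly reports that no single such set covers $\Omega$.*

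*Proof* Let $\pi=1/(2(n+1)^\lambda)$. We perform at most $\alpha$ rounds, stopping as soon as the oracle confirms that $\Omega$ is covered. In each round, we draw $(2n+1)/\pi$ independent uniform samples from the elements not yet covered. Using the oracle, we find a set of size at most $q$ that covers all samples, and we add it to our collection. If there is none, we make the negative report, which is then correct.

Call a set *poor* if it misses more than a fraction $\pi$ of the uncovered elements. In a given round, the probability that some poor set covers all samples is at most
$$2^n(1-\pi)^{(2n+1)/\pi}\le2^{-n-1}\le1/(2n).$$
With probability at least $1/2$, no round selects a poor set. In that case, unless we have already stopped, at most $\pi^\alpha|\Omega|<1$ elements are uncovered after $\alpha$ rounds. If the oracle finds that an uncovered element remains, we start over. The expected number of attempts is at most two. □

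**Theorem 4** *Fix $\varepsilon>0$. There is an oracle algorithm that computes an $(\alpha,\beta,\gamma)$-solution whenever $\alpha\beta\ge\varepsilon\min\{B,n/\gamma\}$.*

*Proof* If $\alpha\ge n$, return $V$. Otherwise we distinguish three cases.

In the first two, we define a covering relation that depends on an integer $k$, such that an optimal seed set covers $\Omega$ when $k=\mathrm{OPT}$. We run Lemma 5 for $k=n,n-1,\dots$ until it returns sets $S_1,S_2,\dots$. This happens for some $k\ge\mathrm{OPT}$. We return their union $S$, which has at most $\alpha q$ nodes.

*Case 1: $\alpha\beta\ge\varepsilon B$.* Let $\Omega=\mathcal D_\beta$, so that $|\Omega|\le(n+1)^{B/\beta}\le(n+1)^{\alpha/\varepsilon}$. A set $S'$ covers $d$ if $|A(S',d)|\ge k$. For $k=\mathrm{OPT}$, an optimal set covers $\Omega$ because $\mathcal D_\beta\subseteq\mathcal D_1$. By monotonicity and Proposition 1, $\mathrm{RI}_\beta(S)\ge k\ge\mathrm{OPT}$.

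*Case 2: $\alpha\beta\gamma\ge\varepsilon n$ and $\beta\ge2$.* Let $\Omega=\mathcal F$, so that $|\Omega|\le(n+1)^{4\alpha/\varepsilon}$. A set $S'$ covers $f$ unless $A(S',d^f)$ is stable and has fewer than $k$ nodes. For $k=\mathrm{OPT}$, an optimal set covers $\Omega$ by Definition 1.

Now let $d\in\mathcal D_\beta$, take $f$ from Lemma 4, and let $S_i$ cover $f$. If $|A(S_i,d)|\le n/\gamma$, then $A(S_i,d^f)$ is a stable subset of $A(S_i,d)$, so it has at least $k$ nodes. In either event,
$$|A(S,d)|\ge|A(S_i,d)|\ge\min\{k,n/\gamma\}\ge\mathrm{OPT}/\gamma .$$

*Case 3: $\alpha\gamma\ge\varepsilon n$ and $\beta=1$.* If $q\ge1/\varepsilon$, return any $\min\{n,\alpha q\}$ nodes. The seeds alone then give influence at least $n/\gamma$. If $q<1/\varepsilon$, there are polynomially many seed sets, and we evaluate each of them with the oracle. □

Combining the algorithms with Corollary 1 and Theorem 2 gives the following thresholds.

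**Corollary 2** *Fix rationals $a,b,c\ge0$.*

*(i) Assume $\Sigma_2^p\ne\Pi_2^p$. An oracle algorithm for $(B^a,B^b,B^c)$-solutions exists if and only if $a+b\ge1$.*

*(ii) Assume $\Sigma_2^p\ne\Pi_2^p$ and $ab=0$. An oracle algorithm for $(n^a,n^b,n^c)$-solutions exists if and only if $a+b+c\ge1$.*

*(iii) Assume $\mathrm P\ne\mathrm{NP}$. A polynomial-time algorithm for $(n^b,n^c)$-estimates exists if and only if $b+c\ge1$.*

## 5 Conclusions

Robust influence maximization is $\Sigma_2^p$-complete, and it stays $\Sigma_2^p$-hard when the seeds, the budgets and the objective are relaxed together, within the ranges of Theorem 1. Unless the hierarchy collapses, we know exactly which relaxations by powers of the budget can be handled with an NP oracle. For given seeds, the NP-hardness result of [19] extends to a dichotomy.

For powers of $n$, we leave open the range $a,b>0$, $a+b+c<1\le2a+b+c$. The loss comes from instance $I_1$, where every module must withstand the whole budget. Instance $I_2$ avoids this, but only when the budget is not relaxed. Our algorithms are meant to locate the thresholds, and we have not tested them numerically.

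## A Table of notation

| Symbol | Meaning |
|---|---|
| $n,\ q,\ B$ | number of nodes, number of seeds, total budget |
| $\alpha,\ \beta,\ \gamma$ | relaxation factors for seeds, budgets and influence |
| $\mathrm{RI}_\beta(S)$ | robust influence of $S$ with the budgets divided by $\beta$ |
| $\mathcal D_\beta$ | integer threshold increases allowed by these budgets |
| $A(S,d)$ | nodes activated by $S$ under thresholds $t+d$ |
| $\mathrm{ex}(A)$ | smallest threshold increase that stops the spread at $A$ |
| $\mathcal L_i(Z)$ | strings of length $i$ whose encoding lies in $Z$ |
| $F[Z,T]$ | value of $F$ with $Z$ switched on and $T$ switched off |
| $\mathcal F,\ d^f$ | indices of the rounded scenarios, and their threshold increases |
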